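# Limits of variance function estimation in fixed effects panel data partially linear models with mean-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study short panel data partially linear models whose error variance is an unknown function of the mean, individual effect included. The effects are bounded, and the variance function is a quadratic plus a compactly supported nonparametric component. We ask how well almost every such component can be estimated, under a Gaussian measure of smoothness $s>3/2$. Two lower bounds are proved for normal errors. If the distribution of the effects may depart from Mundlak's specification by an arbitrarily small amount, no estimator converges faster than a power of $1/\ln n$ uniformly over these departures. If the specification holds with an independent, smoothly distributed residual effect, no estimator improves on $n^{-s/(4s+3)}$. We attain the latter rate from two periods, without knowing the distributions of the errors or the effects. This requires smoothly distributed covariates with enough within-subject variation, and a pilot estimator of the mean with error $o_p(n^{-1/3})$.

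*AMS classifications:* primary 62G20; secondary 62G08, 62C20

*Keywords:* Fixed effects; Heteroscedastic errors; Incidental parameter; Lower bound; Phase retrieval

## 1. Introduction

A short panel follows many subjects over a few periods. The repeated observations allow individual effects to be removed from a regression, but not to be estimated consistently. Hu et al. [11] examined what this means for the error variance in the partially linear model

$$Y_{it}=\mathbf X_{it}^\top\boldsymbol\beta+g(U_{it})+\mu_i+\sigma(V_{it})\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$

where $\mu_i$ may be correlated with the covariates. For an observed $V_{it}$ and a twice continuously differentiable $\sigma$, they proposed a corrected local linear estimator of $\sigma^2$, whose stated pointwise rate is $n^{-2/5}$ at the best bandwidth. They also remarked, without proof, that their results extend to a noise level that depends smoothly on the mean. If the mean is understood to include the individual effect, this is the case

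$$V_{it}=\mathbf X_{it}^\top\boldsymbol\beta+g(U_{it})+\mu_i.\tag{1.2}$$

The incidental parameter now enters the argument of the unknown function. We investigate how far the extension can go.

For observed regressors, optimal rates of variance estimation are studied in [4,16,18], and Fan et al. [9] allow incidental parameters. Delaigle and Hall [7] treat regressors measured with error. Carroll and Wang [6] considered replicates whose variance is a nonparametric function of their unknown mean. They showed that naive smoothing is inconsistent and proposed a permutation SIMEX method. Wang et al. [19] treated quadratic variance–mean relations. Model (1.1)–(1.2) differs from the replicate model because the covariates move the mean within a subject by amounts that can be estimated accurately. We know of no earlier rate bounds for its variance function.

A worst-case lower bound may be caused by a few exceptional functions. Our bounds instead hold for almost every function under a Matérn-type Gaussian measure of smoothness $s>3/2$. We assume bounded effects and a variance function that is quadratic outside a bounded interval. The answer depends sharply on how $\mu_i$ is related to the covariates.

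- Mundlak's specification [14] makes $\mu_i$ linear in the covariate averages, up to a residual, which we take to be independent of the covariates. If arbitrarily small departures from it are allowed, then with normal errors no estimator has a polynomial rate uniformly over the departures (Theorem 1).
- If the specification holds, with normal errors and a smooth residual density, no estimator improves on $n^{-s/(4s+3)}$ (Theorem 2).
- That rate is attained, with no logarithmic loss, under conditions on the design and on a pilot estimator of the mean (Theorems 3 and 4).

The exponent $s/(4s+3)$ equals $2/11$ at $s=2$ and is always below $1/4$. Thus $n^{-2/5}$ is out of reach for almost every variance function, whatever the value of $s$.

Our estimator uses a connection with multi-reference alignment, the recovery of a signal from randomly shifted copies. Abbe et al. [1] showed that two moments can suffice when the shifts are not uniform. Al-Ghattas et al. [2] obtained upper bounds for compactly supported functions through Kotlarski's identity [13], and we use their formula at low frequencies. At high frequencies we use a block form of frequency marching [5], related to the local phase retrieval of [12]. Dou et al. [8] found minimax rates for band-limited signals with Fourier decay $k^{-b}$, $b<1/2$. These papers observe a whole shifted signal, whereas a subject here supplies a few responses whose variances carry the signal. The lower bounds build on Le Cam's two-point method and on moment matching for normal mixtures, as in [10]. Lower bounds at individual regression functions appear in [3].

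Throughout, $T\ge2$ is fixed and $n\to\infty$. Section 2 gives the assumptions and pilot estimators, Section 3 the lower bounds, and Section 4 the estimator. Section 5 concludes. The proofs are in the Appendix.

## 2. Assumptions and pilot estimators

Let $\mathbf X_i$ and $\mathbf U_i$ collect the covariates of subject $i$, and let $\bar{\mathbf X}_i=T^{-1}\sum_t\mathbf X_{it}$. Absorbing the intercept in $g$, write

$$\mu_i=\bar{\mathbf X}_i^\top\boldsymbol\gamma+a_i,\qquad W_{it}=\mathbf X_{it}^\top\boldsymbol\beta+\bar{\mathbf X}_i^\top\boldsymbol\gamma+g(U_{it}).$$

Then $V_{it}=W_{it}+a_i$. Put $\mathbf W_i=(W_{i1},\dots,W_{iT})^\top$ and $\langle k\rangle=(1+k^2)^{1/2}$. The first two assumptions are always in force.

**Assumption 1.** The subjects are i.i.d. The errors $\nu_{it}$ are i.i.d., independent of the covariates and effects, with mean 0, variance 1 and a finite fourth moment. The $W_{it}$ are bounded, $|a_i|\le1/4$, and $\mathrm E(a_i\mid\mathbf X_i,\mathbf U_i)=0$.

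**Assumption 2.** $\sigma^2=v_0+h$, where $v_0$ is a polynomial of degree at most two and $h$ is continuous with support in $[-1/4,1/4]$. Moreover, $\sigma^2>0$ on a fixed compact interval $\mathcal V$ containing $W_{it}+[-1/4,1/4]$ almost surely.

Given $v_0$, we call such an $h$ *admissible*. To define "almost every", fix $s>3/2$ and a function $\chi\in C^\infty(\mathbb R)$ that is positive on $(-1/4,1/4)$ and zero elsewhere. Let $\Pi$ be the law of

$$h=\chi q,\qquad q(x)=\sum_{k\in\mathbb Z}\rho_k\xi_ke^{\mathrm ikx},\qquad\rho_k=\langle k\rangle^{-s-1/2}.\tag{2.1}$$

Here $\xi_0$ is standard normal, $\xi_1,\xi_2,\dots$ are standard complex normal, all are independent, and $\xi_{-k}=\bar\xi_k$. Thus $q$ is a periodic Matérn process. Its paths lie in $C^{s'}$ for every $s'<s$, so for $s>2$ they have the smoothness required in [11].

The next three assumptions are needed for the upper bound.

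**Assumption 3.** $a_i$ is independent of $(\mathbf X_i,\mathbf U_i)$.

**Assumption 4.** Given $\mathbf U_i$, the vector $\mathbf X_i$ has a $C^\infty$ density that vanishes outside a fixed ball, and each derivative is bounded uniformly in $\mathbf U_i$. The linear map $\mathbf x\mapsto(\mathbf x_t^\top\boldsymbol\beta+\bar{\mathbf x}^\top\boldsymbol\gamma)_{t=1,2}$ has rank two. The density of $(W_{i1},W_{i2})$ is positive on $I^2$, where $I=[-1,1]$.

**Assumption 5.** There are pilot estimators with $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma\|+\|\widehat g-g\|_\infty=o_p(n^{-1/3})$.

Since $Y_{it}$ can be rescaled, only the ratio of the constants $1$ and $1/4$ matters. Assumption 5 concerns an ordinary partially linear regression, because $\mathrm E(Y_{it}\mid\mathbf X_i,\mathbf U_i)=W_{it}$. For scalar $U_{it}$ and twice differentiable $g$, it asks for less than the usual rates $n^{-1/2}$ and $(n/\ln n)^{-2/5}$; see [15,17].

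Split the subjects into three groups of nearly equal size. Compute the pilot estimators from the first group. They give fitted values $\widehat W_{it}$ and residuals $\widehat Z_{it}=Y_{it}-\widehat W_{it}$. Given the first group, let $p$ be the density of $\widehat{\mathbf W}_i=(\widehat W_{i1},\widehat W_{i2})$ for a new subject. Estimate it from the second group by $\widehat p$, the inverse Fourier transform of the empirical characteristic function restricted to $\|\boldsymbol\omega\|\le n^{1/(7m+14)}$, where $m=\lceil s\rceil$.

## 3. Lower bounds for estimators of error variance function

In this section the errors are standard normal. An estimator may use $\boldsymbol\beta$, $\boldsymbol\gamma$, $g$, $v_0$, $\Pi$ and the distribution of the covariates, which is arbitrary subject to Assumption 1.

Fix a $C^\infty$ density $f_0$ with mean zero that is positive on $(-1/4,1/4)$ and zero elsewhere. For $0<\varepsilon<1$, let $\mathcal F_\varepsilon$ consist of the conditional densities $f(a\mid\mathbf w)$ that have mean zero for every $\mathbf w$ and satisfy

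$$f(a\mid\mathbf w)\le(1+\varepsilon)f_0(a)\ \text{ for all }a,\mathbf w,\qquad\Pr\Big\{\sup_{|a|<1/4}\Big|\frac{f(a\mid\mathbf W_i)}{f_0(a)}-1\Big|>\varepsilon\Big\}\le\varepsilon.$$

Write $P^n_{h,f}$ for the law of the sample when $a_i$ has density $f(\cdot\mid\mathbf W_i)$ given the covariates.

**Theorem 1** (*Fixed effects*). *Let $0<\varepsilon<1$ and $b>(T+1)(s+1/2)$. For every sequence of estimators $\widehat h_n$, and for $\Pi$-almost every admissible $h$,*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_\varepsilon}P^n_{h,f}\big\{\|\widehat h_n-h\|_2>(\ln n)^{-b}\big\}\ge\frac12.$$

**Remark 1.** The bound does not come from a gap in the distribution of $V_{it}$. Under any $f\in\mathcal F_\varepsilon$, the density of $V_{it}$ is within $2\varepsilon\|f_0\|_\infty$ of its density under $f_0$. With Assumption 4 and small $\varepsilon$, it is therefore bounded away from zero on $[-1/4,1/4]$. The proof shows that, for every admissible $h$ and most short intervals, a slight reweighting of the effects makes the sample look as if no mean had fallen in that interval.

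**Theorem 2** (*Independent residual effects*). *Let $\delta_n=o(n^{-s/(4s+3)})$ be positive. For every sequence of estimators $\widehat h_n$, and for $\Pi$-almost every admissible $h$,*

$$\limsup_{n\to\infty}P^n_{h,f_0}\big(\|\widehat h_n-h\|_2>\delta_n\big)\ge\frac12.$$

*The same holds for the loss $|\widehat h_n(x_0)-h(x_0)|$ at any fixed $x_0\in(-1/4,1/4)$.*

## 4. Rate optimal estimation of error variance function

Define $H(\omega)=\int h(x)e^{-\mathrm i\omega x}dx$ and $\varphi(\omega)=\mathrm Ee^{\mathrm i\omega a_i}$. Note that $|\varphi|\ge\cos(5/4)>0$ on $[0,5]$. We first estimate

$$A(\omega)=H(\omega)\varphi(\omega),\qquad Q(\omega,\omega')=H(\omega)\overline{H(\omega')}\varphi(\omega-\omega').$$

Choose a real $\kappa\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. For $\psi\in L^2(I)$, let $\mathcal D\psi=\kappa\cdot(\psi-\mathcal P\psi)$, where $\mathcal P\psi$ is the least squares quadratic fit to $\psi$ on $[1/2,1]$. Then

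$$\mathcal D\{a^2+\sigma^2(a+\cdot)\}=h(a+\cdot),\qquad|a|\le1/4.\tag{4.1}$$

Define $e_\omega\in L^2(I)$ by $\int_Ie_\omega\psi=\int_Ie^{-\mathrm i\omega w}\mathcal D\psi(w)\,dw$ for all $\psi$. Let $\mathbb E_n$ denote the average over the third group, and put $\pi_i=1(\widehat{\mathbf W}_i\in I^2)/\widehat p(\widehat{\mathbf W}_i)$. Set

$$\widehat A(\omega)=\tfrac12\mathbb E_n\big\{\pi_i\widehat Z_{i1}^2e_\omega(\widehat W_{i1})\big\},\qquad\widehat Q(\omega,\omega')=\mathbb E_n\big\{\pi_i\widehat Z_{i1}^2\widehat Z_{i2}^2e_\omega(\widehat W_{i1})\overline{e_{\omega'}(\widehat W_{i2})}\big\}.$$

Any undefined expression below is taken to be zero. Since $\varphi'(0)=0$, we have $H'(\omega)/H(\omega)=\partial_1Q(\omega,\omega)/Q(\omega,\omega)$. As in [2], put

$$\widetilde H(\omega)=\widehat A(0)\exp\int_0^\omega\frac{\partial_1\widehat Q(u,u)}{\widehat Q(u,u)}\,du,\qquad\widehat\varphi(\omega)=\frac{\widehat A(\omega)}{\widetilde H(\omega)},\qquad0\le\omega\le5.\tag{4.2}$$

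At higher frequencies we use blocks, so that one small Fourier coefficient does no harm. For $j\ge0$, let

$$\mathbf b_j=(H(3j),H(3j+1),H(3j+2))^\top,\qquad\ell_j=\|\mathbf b_j\|.$$

Estimate $\mathbf b_{j+1}\mathbf b_j^*$ and $\ell_j$ by

$$\widehat{\mathbf M}_j=\left(\frac{\widehat Q(3j+3+k,\,3j+l)}{\widehat\varphi(3+k-l)}\right)_{k,l=0}^2,\qquad\widehat\ell_j=\Big|\sum_{k=0}^2\widehat Q(3j+k,3j+k)\Big|^{1/2}.$$

Starting from $\mathbf y_0=(\widetilde H(0),\widetilde H(1),\widetilde H(2))^\top$, compute

$$\mathbf y_{j+1}=\widehat{\mathbf M}_j\mathbf y_j,\qquad\widehat{\mathbf b}_j=\widehat\ell_j\,\mathbf y_j/\|\mathbf y_j\|,\qquad0\le j\le J=\lceil n^{1/(4s+3)}\rceil.$$

List the entries of these vectors as $\widehat H_0,\dots,\widehat H_{3J+2}$, and define

$$\widehat h_n(x)=\frac1{2\pi}\operatorname{Re}\Big(\widehat H_0+2\sum_{k=1}^{3J+2}\widehat H_ke^{\mathrm ikx}\Big)1(|x|\le1/4).$$

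Finally, regress $\widehat Z_{i1}(\widehat Z_{i1}-\widehat Z_{i2})$ on a quadratic in $\widehat W_{i1}$, using the subjects of the third group with $\widehat W_{i1}\in[3/4,1]$. Subtract from this quadratic its coefficient of degree two times $\mathbb E_n(\widehat Z_{i1}\widehat Z_{i2})$. Call the result $\widehat v_0$, and set $\widehat\sigma_n^2=\widehat v_0+\widehat h_n$.

**Assumption 6.** $H$ has no zero in $[0,5]$, every $\ell_j$ is positive, and, as $N\to\infty$,

$$\sum_{j>N}\ell_j^2=O(N^{-2s}),\qquad\sum_{j\le N}\ell_j^{-4}=O(N^{4s+3}).$$

**Theorem 3** (*Convergence rate*). *Under Assumptions 1–6,*

$$\|\widehat h_n-h\|_2+\|\widehat\sigma_n^2-\sigma^2\|_{L^2(\mathcal V)}=O_p(n^{-s/(4s+3)}).$$

**Theorem 4.** *Assumption 6 holds for $\Pi$-almost every $h$.*

Hence, for designs satisfying Assumption 4, the rate in Theorem 2 is exact. Under Assumption 5, the same rate is attained when the mean and the distributions of the covariates, effects and errors are all unknown.

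**Remark 2.** The exponent has a simple informal explanation. A coefficient at frequency $k$ has size $k^{-s-1/2}$, and products of neighbouring coefficients are estimated with error $n^{-1/2}$. Their relative phase therefore has error variance $k^{4s+2}/n$. By frequency $K$ these variances add up to $K^{4s+3}/n$, so the phase is lost at $K\asymp n^{1/(4s+3)}$.

## 5. Concluding remarks

When the noise level depends on a mean that contains the individual effect, the rate stated in [11] for the variance function does not carry over. In our setting the best rate for almost every function is $n^{-s/(4s+3)}$ with independent residual effects. No polynomial rate holds uniformly over even small departures from independence.

We have not proved an upper bound to match Theorem 1, and the least favourable $f$ there depends on $n$. The estimator of Section 4 uses the value of $s$, the compact support of $h$, and an index whose range covers that support. Its guarantee is pointwise in $h$, and its finite sample behaviour has not been studied. Our lower bounds concern $\sigma^2$ and do not restrict the estimation of $\boldsymbol\beta$.

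## Appendix. Proofs of main results

We begin with four lemmas. The subject index is dropped when possible. TV denotes total variation distance, and $\mathcal H^\alpha$ is the $L^2$ Sobolev space of order $\alpha$. Let $\Phi(\mathbf z;a,\mathbf v)$ be the joint density of independent $\mathcal N(a,v_t)$ variables, $t=1,\dots,T$. With normal errors, the conditional density of $(Y_t-W_t)_t$ given the covariates is

$$\int f(a\mid\mathbf w)\,\Phi\{\mathbf z;a,\mathbf v(a)\}\,da,\qquad\mathbf v(a)=(\sigma^2(a+w_t))_{t\le T}.\tag{A.1}$$

**Lemma A.1.** *Assume normal errors. Let $d$ be either loss in Theorem 2, and let $\mathcal F$ be a set of conditional densities. Suppose that $h,h_1,h_2,\dots$ are random functions, each with law $\Pi$, such that:*

(i) *$\|h_n-h\|_\infty\to0$ in probability;*

(ii) *$\Pr\{d(h,h_n)>2\delta_n\}\to1$;*

(iii) *on the event that $h$ is admissible, $\inf_{f,f'\in\mathcal F}\mathrm{TV}(P^n_{h,f},P^n_{h_n,f'})\to0$ in probability.*

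*Then every sequence of estimators satisfies $\limsup_n\sup_{f\in\mathcal F}P^n_{h,f}\{d(\widehat h_n,h)>\delta_n\}\ge1/2$ for $\Pi$-almost every admissible $h$.*

**Proof.** Fix $c<1/2$ and $n_0$. Let $G$ be the set of admissible functions at which the supremum is at most $c$ for all $n\ge n_0$. The supremum is lower semicontinuous in the uniform norm, so $G$ is Borel.

Approximate $1_G$ in $L^1(\Pi)$ by bounded continuous functions. Since $h$ and $h_n$ have the same law, (i) gives $\Pr(h\in G,h_n\notin G)\to0$.

If $h,h_n\in G$, $n\ge n_0$ and $d(h,h_n)>2\delta_n$, the event $\{d(\widehat h_n,h)\le\delta_n\}$ shows that every distance in (iii) is at least $1-2c$. Thus (ii) and (iii) give $\Pr(h\in G,h_n\in G)\to0$. Therefore $\Pi(G)=0$. Take the union over $n_0$ and rational $c<1/2$. □

**Lemma A.2.** *Assume normal errors, and fix $0<\varepsilon<1$ and $0<c_1<c_2$. Divide $[-1/8,1/8]$ into equal intervals $B_1,\dots,B_K$, with $K$ sufficiently large. There are conditional densities $\bar f_j$, not depending on $h$, under which no $V_{it}$ falls in $B_j$, with the following property.*

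*Let $L\ge1$ be an integer and let $c_1\le\sigma^2\le c_2$ on $\mathcal V$. For all but at most $4T^3(L+1)^{T+1}\varepsilon^{-3}$ values of $j$, some $f\in\mathcal F_\varepsilon$ satisfies*

$$\mathrm{TV}(P^n_{h,f},P^n_{h,\bar f_j})\le Cne^{-cL},$$

*where $c,C>0$ depend only on $c_1,c_2,T$.*

**Proof.** Fix $\mathbf w$, and let $S_j=\{a\in[-1/4,1/4]:a+w_t\in B_j\text{ for some }t\}$. Define

$$\bar f_j(a\mid\mathbf w)=f_0(a)\{1-1_{S_j}(a)\}(1+k_0+k_1a),$$

choosing $k_0,k_1$ to give mass one and mean zero. The set $S_j$ has length $O(1/K)$, and the Gram matrix of $1$ and $a$ under $f_0$ is nonsingular. Hence $k_0,k_1=O(1/K)$, uniformly in $j$ and $\mathbf w$.

Cut $[-1/4,1/4]$ at all points $x-w_t$, where $x$ is an endpoint of some $B_j$. Up to endpoints, each $S_j$ is a union of at most $T^2$ of the resulting cells, and each cell lies in at most $T$ of the sets $S_j$.

Form a matrix with one row per cell and one column per monomial $R$ of degree at most $L$ in $T+1$ variables. Its entry is the integral of $f_0(a)R\{a,\mathbf v(a)\}$ over the cell. Let $\mathbf P$ be the orthogonal projection onto its column space, so that $\operatorname{tr}\mathbf P\le(L+1)^{T+1}$. Let $\mathbf 1_j$ indicate the cells in $S_j$, and let $\vartheta_j$ be the step function with values $\mathbf P\mathbf 1_j$. These objects are measurable in $(\mathbf w,h)$.

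The vector $\mathbf 1_j-\mathbf P\mathbf 1_j$ is orthogonal to every column. Hence

$$\int f_0(a)\{1_{S_j}(a)-\vartheta_j(a)\}R\{a,\mathbf v(a)\}\,da=0,\qquad\deg R\le L.\tag{A.2}$$

By the Cauchy–Schwarz inequality and the two counts above,

$$\sum_j\|\vartheta_j\|_\infty^2\le\sum_j\|\mathbf P\mathbf 1_j\|^2\le T^3\operatorname{tr}\mathbf P\le T^3(L+1)^{T+1}.$$

Integrate over $\mathbf w$ and apply Markov's inequality. Apart from the stated number of indices $j$, we obtain $\Pr(\|\vartheta_j\|_\infty>\varepsilon/2)\le\varepsilon$. For each remaining index, set

$$f=\bar f_j+f_0\,(1_{S_j}-\vartheta_j)\,1(\|\vartheta_j\|_\infty\le\varepsilon/2).$$

Taking $R=1$ and $R=a$ in (A.2) shows that $f$ has mass one and mean zero. When the last indicator is one, $f/f_0=1-\vartheta_j+O(1/K)$. Otherwise $f=\bar f_j$. Thus $f\in\mathcal F_\varepsilon$ for large $K$.

The map $(a,\mathbf v)\mapsto\Phi(\cdot;a,\mathbf v)\in L^1(\mathbb R^T)$ is holomorphic on $\mathbb C\times\{\operatorname{Re}v>0\}^T$. Its Taylor polynomial of degree $L$ at $(0,c_2,\dots,c_2)$ therefore has $L^1$ error at most $Ce^{-cL}$ on $[-1/4,1/4]\times[c_1,c_2]^T$. By (A.2), this polynomial contributes equally to (A.1) under $f$ and $\bar f_j$. Summing the resulting distance over the $n$ subjects completes the proof. □

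**Lemma A.3.** *Suppose that Assumptions 1–6 hold. Put $\lambda=(4s+3)/6$ and $\tau_k^2=n^{-1}+n^{-2/3}\langle k\rangle^{-2\lambda}$. Conditionally on the first two groups, on an event of probability tending to one:*

(i) *the errors of $\widehat A(\omega)$, $\widehat Q(\omega,\omega)$ and $\partial_1\widehat Q(\omega,\omega)$ are $O_p(n^{-1/3})$ uniformly on $[0,5]$;*

(ii) *for every finite nonrandom array $(c_{kl})$ indexed by integers with $|k-l|\le5$,*

$$\mathrm E\Big|\sum_{k,l}c_{kl}\{\widehat Q(k,l)-Q(k,l)\}\Big|^2\le C\sum_{k,l}|c_{kl}|^2\tau_k^2.$$

**Proof.** Note that $3/2<\lambda<s$, so Assumption 6 gives $h\in\mathcal H^\lambda\subset C^1$. Put $\epsilon=n^{-1/3}$, and work on the event that the error in Assumption 5 is at most $\epsilon$. Then $\Delta_t=W_t-\widehat W_t$ is affine in $\mathbf X$, given $\mathbf U$, with coefficients $O(\epsilon)$.

Condition on $\mathbf U$ and integrate by parts in $\mathbf X$. The smoothness and rank conditions of Assumption 4 give, for every $N$,

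$$|\mathrm Ee^{\mathrm i\boldsymbol\omega^\top\widehat{\mathbf W}}|+\epsilon^{-1}|\mathrm E\Delta_te^{\mathrm i\boldsymbol\omega^\top\widehat{\mathbf W}}|\le C_N(1+\|\boldsymbol\omega\|)^{-N}.$$

Fourier inversion has three consequences. First, $p$ converges uniformly to the density of $(W_1,W_2)$, so it is bounded below on $I^2$. Second, $d_t(\mathbf w)=\mathrm E(\Delta_t\mid\widehat{\mathbf W}=\mathbf w)$ has $C^m(I^2)$ norm $O(\epsilon)$. Third, $\mathrm E\|\widehat p-p\|_{C^m}=O(n^{-1/2+1/7})=o(\epsilon)$. We may thus also assume $\|p/\widehat p-1\|_{C^m(I^2)}\le C\epsilon$.

Put $G_0(a,w)=a^2+\sigma^2(a+w)$ and $G_1=\partial_aG_0$. Given $a$ and the covariates, the variables $\widehat Z_t^2$ are independent, with means

$$G_0(a+\Delta_t,\widehat W_t)=G_0(a,\widehat W_t)+\Delta_tG_1(a,\widehat W_t)+O\{\Omega(a+\widehat W_t)\},$$

where $\Omega(x)=\epsilon^2+\int_{|u|\le C\epsilon}|h'(x+u)-h'(x)|\,du$. Since $h'\in\mathcal H^{1/2}$, the $L^2$ norm of $\Omega$ on a bounded interval is $O(\epsilon^{3/2})=O(n^{-1/2})$.

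Let $R_{jk}(\mathbf w)=\mathrm E\{G_j(a,w_1)G_k(a,w_2)\}$. By Assumption 3, on $I^2$,

$$\frac p{\widehat p}\,\mathrm E(\widehat Z_1^2\widehat Z_2^2\mid\widehat{\mathbf W}=\mathbf w)=R_{00}+\Theta_1+\Theta_2+\Theta_3,$$

where

$$\Theta_1=(p/\widehat p-1)R_{00}+(p/\widehat p)d_2R_{01},\qquad\Theta_2=(p/\widehat p)d_1R_{10},\qquad\|\Theta_3\|_2\le Cn^{-1/2}.$$

By (4.1), $R_{00}$ contributes exactly $Q$ to $\mathrm E\widehat Q$. The function $\Theta_1$ has $\lambda$ derivatives in $w_1$ in the $L^2(I^2)$ sense, with norm $O(\epsilon)$. The same holds for $\Theta_2$ in $w_2$. The operator $\mathcal D$ is bounded on $L^2(I)$ and on $\mathcal H^\lambda(I)$, and its images vanish near $\pm1$. Hence the Fourier coefficients $\Theta_j^{kl}$ of $(\mathcal D\otimes\mathcal D)\Theta_j$ satisfy

$$\sum_{k,l}\big(\langle k\rangle^{2\lambda}|\Theta_1^{kl}|^2+\langle l\rangle^{2\lambda}|\Theta_2^{kl}|^2\big)\le C\epsilon^2,\qquad\sum_{k,l}|\Theta_3^{kl}|^2\le C/n.$$

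Since $\langle k\rangle\asymp\langle l\rangle$ for $|k-l|\le5$, the Cauchy–Schwarz inequality bounds the squared bias in (ii) as required.

The conditional mean of $\widehat Z_1^4\widehat Z_2^4$ is bounded. By the boundedness of $\mathcal D$ and Parseval's identity, the variance in (ii) is at most

$$\frac Cn\Big\|\sum c_{kl}\,e_k\otimes\bar e_l\Big\|_{L^2(I^2)}^2\le\frac Cn\sum|c_{kl}|^2.$$

For (i), the functions $e_\omega$ and their derivatives in $\omega$ are bounded in $L^2(I)$. The same expansions show that each error in (i), and its derivative in $\omega$, has mean square $O(\epsilon^2)$ uniformly in $\omega$. Now apply $\sup_{[0,5]}|\psi|^2\le C\int_0^5(|\psi|^2+|\psi'|^2)$. □

**Lemma A.4.** *Let $\mathbf u_0,\mathbf u_1,\dots$ be complex unit vectors. Suppose that $\mathbf x_0=\mathbf u_0+\mathbf d_0$ and $\mathbf x_{k+1}=(\mathbf u_{k+1}\mathbf u_k^*+\mathbf E_k)\mathbf x_k$. Put*

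$$L_j=\sum_{k<j}\mathbf u_{k+1}^*\mathbf E_k\mathbf u_k,\qquad S_j=\|\mathbf d_0\|^2+\sum_{k<j}\|\mathbf E_k\|^2.$$

*Then $\big\|\mathbf x_j/\|\mathbf x_j\|-\mathbf u_j\big\|^2\le C(|L_j|^2+S_j)$ for an absolute constant $C$.*

**Proof.** The left side is at most 4, so assume $S_j\le1/100$. We have $\mathbf x_k=z_k(\mathbf u_k+\mathbf d_k)$, where $z_0=1$ and

$$z_{k+1}=z_k(1+\mathbf u_k^*\mathbf d_k),\qquad\mathbf d_{k+1}=\frac{\mathbf E_k(\mathbf u_k+\mathbf d_k)}{1+\mathbf u_k^*\mathbf d_k}.$$

By induction, for $k<j$, we have $\|\mathbf d_k\|\le1/5$, $\|\mathbf d_{k+1}\|\le\frac32\|\mathbf E_k\|$ and $\|\mathbf d_{k+1}-\mathbf E_k\mathbf u_k\|\le C\|\mathbf E_k\|\|\mathbf d_k\|$. Consequently,

$$\sum_{k<j}\ln(1+\mathbf u_k^*\mathbf d_k)=\sum_{k<j}\mathbf u_k^*\mathbf d_k+O(S_j)=L_j+O(S_j^{1/2}).$$

The imaginary part of this sum is an argument of $z_j$. Since also $\|\mathbf d_j\|\le CS_j^{1/2}$, the result follows. □

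**Proof of Theorem 1.** Choose $\eta>0$ with $(T+1)(1+2\eta)(s+1/2)<b$, and put

$$L=\lceil(\ln n)^{1+\eta}\rceil,\qquad K=\lceil(\ln n)^{(T+1)(1+2\eta)}\rceil.$$

Draw $j$ uniformly from $\{1,\dots,K\}$, independently of $q$. Let $\psi(x)=\psi_*\{K(x-x_j)\}$, where $x_j$ is the midpoint of $B_j$ and $\psi_*\in C_c^\infty(-1/8,1/8)$ is fixed, real and nonzero. Then $\psi$ is supported in $B_j$. Its Fourier coefficients $\psi_k$ satisfy

$$N_\psi^2:=\sum_k|\psi_k|^2\rho_k^{-2}\asymp K^{2s}.$$

Given $j$, the variable $\zeta=N_\psi^{-1}\sum_k\xi_k\bar\psi_k/\rho_k$ is standard normal and independent of $q-\zeta\psi/N_\psi$. Hence $h=\chi q$ and $h_n=\chi(q-2\zeta\psi/N_\psi)$ both have law $\Pi$, and each is independent of $j$. They agree outside $B_j$, and

$$\|h-h_n\|_\infty\le C|\zeta|K^{-s},\qquad\|h-h_n\|_2\ge c|\zeta|K^{-s-1/2}.$$

This gives (i) and (ii) of Lemma A.1 with $\delta_n=(\ln n)^{-b}$.

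If $h$ is admissible, both variance functions lie between positive bounds depending only on $h$, with probability tending to one. Since $(L+1)^{T+1}/K\to0$, the probability that $j$ is exceptional in Lemma A.2 for either function tends to zero. Moreover, $P^n_{h,\bar f_j}=P^n_{h_n,\bar f_j}$, because no mean falls in $B_j$ under $\bar f_j$. The triangle inequality and $ne^{-cL}\to0$ give (iii), and Lemma A.1 applies. □

**Proof of Theorem 2.** Choose $K\to\infty$ with $nK^{-4s-3}\to0$ and $K^s\delta_n\to0$. Let

$$\theta(x)=\pi\operatorname{sign}(x)\min\{(|x|-1)_+,1\},\qquad m_k=e^{\mathrm i\theta(k/K)}.$$

Obtain $\tilde q$ from (2.1) by replacing $\xi_k$ with $m_k\xi_k$. Then $h_n=\chi\tilde q$ has law $\Pi$, and $\|h_n-h\|_\infty\le C\sum_{|k|>K}\rho_k|\xi_k|\to0$.

For either loss, $d(h,h_n)$ is the norm of a centred Gaussian vector, and $\mathrm Ed^2\ge c\sum_{|k|\ge2K}\rho_k^2\ge cK^{-2s}$. Diagonalizing its covariance gives $\mathrm Ee^{-td^2}\le(1+2t\mathrm Ed^2)^{-1/2}$. Taking $t=\delta_n^{-2}$ proves (ii) of Lemma A.1.

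It remains to show that, for admissible $h$, the chi-square divergence for one subject is $O_p(K^{-4s-3})$. Condition (iii) then follows from Pinsker's inequality.

Fix $3/2<\alpha<\min(s,2)$. Choose $\eta>0$ small enough that

$$4s\eta\le2\alpha-3,\qquad6s(1-\eta)\ge4s+3,\tag{A.3}$$

and an integer $N\ge3$ with $2N\eta\ge4s+3$. Put $M=K^{1-\eta}$. Let $u$ be the part of $q$ with frequencies $|k|\le M$, and set $r=q-u$ and $\tilde r=\tilde q-u$. Almost surely, $q\in\mathcal H^\alpha$ and $\|r\|_\infty+\|\tilde r\|_\infty\to0$. Up to (A.5), constants may depend on $q$, but not on $K$, $\mathbf w$ or $\mathbf z$.

*An envelope.* Let $p_h(\mathbf z\mid\mathbf w)$ be (A.1) with $f=f_0$. Let $\Phi_*$ be the maximum of $\Phi(\mathbf z;a,\mathbf v)$ over $|a|\le1/4$ and $\|\mathbf v-\mathbf v(a)\|\le\iota$, for a small $\iota>0$. Then $\Phi_*\le Ce^{-c\|\mathbf z\|^2}$.

The gradient of $\ln\Phi$ in $(a,\mathbf v)$ is $O(1+\|\mathbf z\|^2)$, and $\mathbf v(\cdot)$ is Lipschitz. Restricting (A.1) to the points within $\iota$ of the maximizing $a$ gives $p_h\ge c_\iota\Phi_*e^{-C\iota\|\mathbf z\|^2}$. For sufficiently small fixed $\iota$, the function $\Psi=(1+\|\mathbf z\|)^{2N+2}\Phi_*$ therefore satisfies

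$$\sup_{\mathbf w}\int\Psi^2/p_h\,d\mathbf z<\infty.\tag{A.4}$$

Define

$$F(a,\mathbf y)=f_0(a)\,\Phi\big[\mathbf z;a,\{v_0(a+w_t)+\chi(a+w_t)y_t\}_{t\le T}\big].$$

Its derivatives of order at most $N+1$ are bounded by $C\Psi$ when $\mathbf y$ is sufficiently close to $(q(a+w_t))_t$.

*Expansion.* Let $\Lambda_t(a)$ and $\Lambda_{tt'}(a)$ be the first and second derivatives of $F$ in $\mathbf y$, evaluated at $(u(a+w_t))_t$. For large $K$, Taylor's formula gives

$$\begin{aligned}p_{h_n}-p_h={}&\sum_t\int\Lambda_t(a)(\tilde r-r)(a+w_t)\,da\\&+\frac12\sum_{t,t'}\int\Lambda_{tt'}(a)\{\tilde r(a+w_t)\tilde r(a+w_{t'})-r(a+w_t)r(a+w_{t'})\}\,da\\&+O\{\Psi(\|r\|_3^3+\|\tilde r\|_3^3)\}.\end{aligned}$$

All functions of $a$ are regarded as $2\pi$-periodic.

Bernstein's inequality gives $\|u^{(k)}\|_\infty\le CM^k$, so $\|\Lambda_t^{(N)}\|_\infty\le CM^N\Psi$. Since $\tilde r-r$ has only frequencies $|k|>K$, the first sum is $O\{(M/K)^N\Psi\}$.

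For the second sum, write $\Lambda_{tt'}'=g_0+\sum_jg_j\,u'(\cdot+w_j)$ by the chain rule. The $g_j$ have Lipschitz norms at most $C\Psi$, because $\|u'\|_\infty\le C\|q\|_{\mathcal H^\alpha}$. Multiplication by a Lipschitz function is bounded on $\mathcal H^{\alpha-1}$. Hence $\|\Lambda_{tt'}\|_{\mathcal H^\alpha}\le C\Psi$.

The expression in braces has $l$th Fourier coefficient $e^{\mathrm ilw_t}D_l(w_t-w_{t'})$, where

$$D_l(x)=\sum_k(m_{k+l}\bar m_k-1)\,r_{k+l}\bar r_k\,e^{\mathrm ikx},\qquad r_k=\rho_k\xi_k1(|k|>M).$$

By the Cauchy–Schwarz inequality and (A.4), the divergence is at most

$$C\Big\{K^{-2N\eta}+\|r\|_3^6+\|\tilde r\|_3^6+\sum_{t,t'}\mathrm E_{\mathbf W}\sum_l\langle l\rangle^{-2\alpha}|D_l(W_t-W_{t'})|^2\Big\}.\tag{A.5}$$

*Averaging over $q$.* We bound the expectation of the braces in (A.5). Gaussian moments give $\mathrm E\|r\|_3^6=\mathrm E\|\tilde r\|_3^6=O(M^{-6s})$.

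Next, $D_0=0$. For $l\ne0$, the products $\xi_j\xi_{j'}$ with $j+j'=l$ are orthogonal for distinct unordered pairs $\{j,j'\}$, because the phases are independent and uniform. Hence, for every $x$,

$$\mathrm E|D_l(x)|^2\le C\sum_{k:\ |k|,|k+l|>M}|m_{k+l}\bar m_k-1|^2\rho_{k+l}^2\rho_k^2.$$

If $|l|\le K/2$, a nonzero term requires $|k|,|k+l|\ge K/2$, and $|m_{k+l}\bar m_k-1|\le\pi|l|/K$. The sum is then $O(l^2K^{-4s-3})$. Since $2\alpha>3$, these values of $l$ contribute $O(K^{-4s-3})$ in total. The values $|l|>K/2$ contribute at most

$$CK^{-2\alpha}\Big(\sum_{|k|>M}\rho_k^2\Big)^2\le CK^{-2\alpha}M^{-4s}.$$

By (A.3) and the choice of $N$, every term has expectation $O(K^{-4s-3})$. Thus (A.5) is $O_p(K^{-4s-3})$, as required. □

**Proof of Theorem 3.** Work conditionally on the first two groups, on the event of Lemma A.3. Put $\mathbf u_j=\mathbf b_j/\ell_j$. By Lemma A.3(i), (4.2) and Assumption 6,

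$$\eta_n:=\|\mathbf y_0/\ell_0-\mathbf u_0\|+\max_{1\le k\le5}|\varphi(k)/\widehat\varphi(k)-1|=O_p(n^{-1/3}).$$

In particular, $J\eta_n^2\le1$ with probability tending to one.

Write $\widehat{\mathbf M}_j/(\ell_j\ell_{j+1})=\mathbf u_{j+1}\mathbf u_j^*+\mathbf E_j$. Define $\mathbf E_j^0$ in the same way with $\varphi$ in place of $\widehat\varphi$. It is linear in $\widehat Q-Q$, and

$$\|\mathbf E_j-\mathbf E_j^0\|\le C\eta_n(1+\|\mathbf E_j^0\|).$$

Positive rescaling does not change the direction of $\mathbf y_j$. When $J\eta_n^2\le1$, Lemma A.4 and the Cauchy–Schwarz inequality therefore give, for $j\le J$,

$$\Big\|\frac{\mathbf y_j}{\|\mathbf y_j\|}-\mathbf u_j\Big\|^2\le C(R_j+\langle j\rangle^2\eta_n^2),\qquad R_j=\Big|\sum_{k<j}\mathbf u_{k+1}^*\mathbf E_k^0\mathbf u_k\Big|^2+\sum_{k<j}\|\mathbf E_k^0\|^2.$$

Let $\Gamma_j=\sum_{k\le j}\tau_k^2\ell_k^{-4}$. Lemma A.3(ii), together with $(\ell_k\ell_{k+1})^{-2}\le\ell_k^{-4}+\ell_{k+1}^{-4}$, yields $\mathrm ER_j\le C\Gamma_j$. It also yields

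$$\mathrm E(\widehat\ell_j-\ell_j)^2\le\ell_j^{-2}\,\mathrm E(\widehat\ell_j^{\,2}-\ell_j^2)^2\le C\tau_j^2\ell_j^{-2}\le C\ell_j^2\Gamma_j.$$

Since $\sum_j\langle j\rangle^2\ell_j^2<\infty$, we conclude that

$$\sum_{j\le J}\|\widehat{\mathbf b}_j-\mathbf b_j\|^2=O_p\Big(\sum_{j\le J}\ell_j^2\Gamma_j+n^{-2/3}\Big).$$

Summing over dyadic blocks in Assumption 6 gives, for $j\le J$,

$$\Gamma_j\le C\big\{\langle j\rangle^{4s+3}/n+(\langle j\rangle^{4s+3}/n)^{2/3}\big\}\le C(\langle j\rangle/J)^{2+8s/3}.$$

The last exponent exceeds $2s$. A second dyadic summation gives $\sum_{j\le J}\ell_j^2\Gamma_j=O(J^{-2s})$. The omitted frequencies contribute $\sum_{j>J}\ell_j^2=O(J^{-2s})$, and $n^{-2/3}=o(J^{-2s})$. Parseval's identity now shows that $\|\widehat h_n-h\|_2=O_p(J^{-s})$.

Finally, let $c_2$ be the coefficient of degree two in $v_0$. For large $n$, $\widehat W_1\in[3/4,1]$ implies $h(V_1)=0$. On this event,

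$$\mathrm E\{\widehat Z_1(\widehat Z_1-\widehat Z_2)\mid\mathbf X,\mathbf U\}=v_0(\widehat W_1)+c_2\mathrm Ea^2+O(n^{-1/3}).$$

Also $\mathrm E(\widehat Z_1\widehat Z_2)=\mathrm Ea^2+O(n^{-1/3})$. The quadratic regression has bounded conditional variances and a nonsingular limiting Gram matrix. The coefficients of $\widehat v_0-v_0$ are therefore $O_p(n^{-1/3})$, which completes the proof. □

**Proof of Theorem 4.** With $\widehat\chi$ denoting the Fourier transform of $\chi$,

$$H(\omega)=\sum_k\rho_k\xi_k\widehat\chi(\omega-k).$$

*Zeros.* At each fixed $\omega$ this Gaussian variable is almost surely nonzero. Condition on all $\xi_k$ with $|k|\ne1$. Then $H(\omega)=0$ is a real linear system for $\xi_1$, with determinant proportional to $|\widehat\chi(\omega-1)|^2-|\widehat\chi(\omega+1)|^2$. This function is real analytic and positive at $\omega=1$, so it has only countably many zeros. Off these zeros, the solutions $\xi_1$ trace countably many smooth curves, which have area zero. Hence almost surely $H$ has no real zero.

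*First sum.* The strong law gives $\sum_{|k|>N}\rho_k^2|\xi_k|^2=O(N^{-2s})$ almost surely. Split $q$ at frequency $N/2$ and use the rapid decay of $\widehat\chi$. This gives the same order for $\sum_{|k|>N}|H(k)|^2$.

*Second sum.* Given the other coefficients, $j^{s+1/2}\mathbf b_j$ is a real affine function of $(\xi_{3j},\xi_{3j+1},\xi_{3j+2})$. Its linear part converges to $3^{-s-1/2}(\widehat\chi(k-l))_{k,l=0}^2$, which is positive definite because $\chi$ is nonnegative and nonzero. Thus, for large $j$, this vector has a uniformly bounded density on $\mathbb R^6$. The variable $\zeta_j=(j^{s+1/2}\ell_j)^{-4}$ therefore satisfies

$$\Pr(\zeta_j>x)\le Cx^{-3/2}.$$

Put $\zeta_j'=\min(\zeta_j,j^{3/4})$. By the Borel–Cantelli lemma, $\zeta_j'=\zeta_j$ eventually. Moreover, $\mathrm E\zeta_j'\le C$ and $\mathrm E(\zeta_j')^2\le Cj^{3/4}$.

For $N<j\le2N$, the variable $\zeta_j'$ is a Lipschitz function of $\mathbf b_j$, with a constant polynomial in $N$. Delete from $\mathbf b_j$ the terms with $|k-3j|>N^{1/8}$. Since $\widehat\chi$ decays faster than any power, this changes $\zeta_j'$ by $O(N^{-1})$ in $L^2$. The modified variables are $O(N^{1/8})$-dependent. Hence

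$$\operatorname{var}\Big(\sum_{N<j\le2N}\zeta_j'\Big)\le CN\cdot N^{1/8}\cdot N^{3/4}=CN^{15/8}.$$

Chebyshev's inequality and the Borel–Cantelli lemma, applied along $N=2^k$, give $\sum_{1\le j\le N}\zeta_j=O(N)$ almost surely. It follows that $\sum_{j\le N}\ell_j^{-4}=O(N^{4s+3})$. □
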